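# A randomized parallel splitting method for structured variational inequalities, with nearly linear speedup on separable convex programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone variational inequalities with linearly coupled blocks. Let $n$ be the sum of the ranks of the coupling matrices. We assume that a solution of size at most a known $D$ exists, and that each block's augmented Lagrangian subproblem can be solved exactly for every positive definite penalty matrix. We give a randomized prediction-correction method that retunes the penalty matrices from solutions of perturbed subproblems. With high probability it reaches KKT residual $\varepsilon$ in $O(\sqrt n\,\ln(2n)\ln(2nD/\varepsilon))$ parallel rounds, without smoothness, strong monotonicity or an error bound.

When the blocks come from convex minimization, the whole run solves only $\tilde O(n)$ subproblems, whatever the block sizes. Thus $p$ processors need $\tilde O(n/p+\sqrt n)$ rounds. For $p\le\sqrt n$ this is optimal up to logarithms in the worst case over block structures. For two blocks and the same range of $p$, it is optimal up to logarithms among methods with penalty matrices of quasi-Newton type.

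## 1 Introduction

Consider the following variational inequality: find $x=(x_1,\dots,x_m)\in\Omega$ and $g_i\in f_i(x_i)$ such that
$$\sum_i (x_i'-x_i)^Tg_i\ge0,\qquad\forall x'\in\Omega,\tag{1.1}$$
with
$$\Omega=\Big\{x \;\Big|\; x_i\in\mathcal X_i,\ \sum_i A_ix_i=b\Big\}.\tag{1.2}$$
Here the $\mathcal X_i$ are closed convex sets, the $f_i$ are monotone and possibly set-valued, $b\in\mathbb R^l$, and $d_i=\operatorname{rank}A_i\ge1$. Put $n=\sum_i d_i$ and $F_i=f_i+N_{\mathcal X_i}$, where $N_{\mathcal X_i}$ is the normal cone. With a multiplier $\lambda$ we obtain the structured variational inequality (SVI)
$$A_i^T\lambda\in F_i(x_i)\quad(i=1,\dots,m),\qquad \sum_iA_ix_i=b.\tag{1.3}$$
An *$\varepsilon$-solution* consists of vectors $x_i,\lambda_i,\lambda$ with
$$A_i^T\lambda_i\in F_i(x_i),\qquad \Big\|\sum_iA_ix_i-b\Big\|\le\varepsilon,\qquad\sum_i\|\lambda_i-\lambda\|^2\le\varepsilon^2 .\tag{1.4}$$
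We call block $i$ *potential* if $F_i$ is cyclically monotone. All blocks of a separable convex program are potential.

The alternating direction method of Gabay and Mercier [1] reduces (1.3) to subproblems in one block:
$$\text{find } x_i \text{ such that}\quad A_i^T(\pi-HA_ix_i)\in F_i(x_i).\tag{1.5}$$
For $m=2$, He [2] solved the two subproblems simultaneously, with $\pi=\lambda^k-H(A_jx_j^k-b)$ for $j\ne i$, and added a correction step. Bnouhachem and Hamdi [3] combined this scheme with logarithmic-quadratic proximal terms and proved global convergence.

These schemes occupy two processors, and their speed depends on matrices chosen by the user. In the experiments of [3], doubling the proximal matrices more than doubles the iteration count. This suggests the question studied here. Can more processors be used to find good matrices, so that the time falls in proportion to their number, independently of conditioning?

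With a fixed penalty, the general worst-case bounds are polynomial in $1/\varepsilon$ [4]. Self-adaptive rules [5] preserve convergence, and recent online scaling rules [6] have trajectory-dependent and local guarantees. Interior-point decomposition [7] has a square-root iteration bound, but requires self-concordant data. Cutting-plane methods handle general monotone operators with logarithmic dependence on $1/\varepsilon$ [8]. For decomposable convex minimization, Dong et al. [9] reduced the work to $\tilde O(n)$ block subgradient calls. This is the closest earlier result, but its analysis is sequential.

The parallel complexity of convex minimization was first studied by Nemirovski [10]. The methods of [11, 12] take $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds, which gives no gain over cutting planes once $\varepsilon\le1/n$. Bubeck et al. [11] also ask how much work a method of optimal depth needs. The papers [9–12] use subgradients, a weaker oracle than (1.5), and we make no claim for that oracle.

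In the present paper we assume that (1.5) can be solved exactly and that a bound $D$ on a solution is known. We prove the following, where $\delta$ is the failure probability and $\tilde O$ hides powers of $\ln(2nD/(\varepsilon\delta))$.

* For arbitrary monotone blocks, $\tilde O(\sqrt n)$ rounds of subproblems give an $\varepsilon$-solution.
* If every block is potential or has bounded rank, these rounds contain $\tilde O(n)$ subproblems in total. Hence the sequential count of [9] can be spread over $\sqrt n$ processors with only logarithmic loss.
* For a convex program with two blocks and $l$ coupling constraints, $p$ processors therefore need $\tilde O(l/p+\sqrt l)$ rounds, whatever the number of variables.

The main difficulty is the total work. Learning a $d\times d$ scaling matrix takes about $d$ subproblems, and the correct matrix changes in every round. We show that for a potential block its change over $j$ rounds can be recovered from $\tilde O(j^2)$ subproblems.

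Several tools are borrowed. We use Minty's parametrization [13] and a self-dual regularization in the spirit of Goebel [14]. The exponential potential and the lazy updates come from robust interior-point methods [15, 16]. The estimator combines multilevel Monte Carlo [17] with randomized range finding [18].

## 2 The proposed method

We first record two probabilistic tools. Throughout, $\xi$ is a standard Gaussian vector and $C$ denotes absolute constants. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For a vector function $\varphi(\xi)$ we use the norm
$$\|\varphi\|_\psi=\inf\{t>0\mid \mathbb E\exp(\|\varphi\|^2/t^2)\le2\}.$$

**Lemma 2.1** *Let $R:\mathbb R^d\to\mathbb R^d$ be nonexpansive, $r=\mathbb ER(\xi)$ and $P=\mathbb E[R(\xi)\xi^T]=\mathbb E\nabla R(\xi)$. For every matrix $E$ with $d$ rows, every $a\in\mathbb R^d$, every matrix function $\Phi$ with $\|\Phi\|\le1$, and every $\varphi$ with $\|\varphi\|_\psi<\infty$,*
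$$\mathbb E\|E^T(R-r)\|^2\le\tfrac12(1+\|P\|^2)\|E\|_F^2,\qquad\|E^T(R-r)\|_\psi\le C\|E\|_F,\tag{2.1}$$
$$\|\mathbb E\Phi(\xi+a)-\mathbb E\Phi(\xi)\|\le\|a\|,\tag{2.2}$$
$$\|\mathbb E\varphi\|^2+\|\mathbb E[\varphi\xi^T]\|_F^2\le\mathbb E\|\varphi\|^2\le\|\varphi\|_\psi^2.\tag{2.3}$$

*Proof* For a scalar Lipschitz function $\phi$, let $w_k$ be the squared norm of its Hermite component of degree $k$. Then $\operatorname{Var}\phi=\sum_{k\ge1}w_k$, $\mathbb E\|\nabla\phi\|^2=\sum kw_k$ and $w_1=\|\mathbb E\nabla\phi\|^2$. Hence $2\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2+\|\mathbb E\nabla\phi\|^2$. Summing over the coordinates of $E^TR$ gives the first inequality in (2.1). The second is Gaussian concentration for the $\|E\|$-Lipschitz function $\|E^T(R-r)\|$.

The densities of $\xi$ and $\xi+a$ have $L^1$ distance at most $\|a\|$, which gives (2.2). The inequalities of Bessel and Jensen give (2.3). □

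**Lemma 2.2** (matrix Bernstein inequality [19, Theorem 1.6]) *Let $Z_\nu$ be independent centered random matrices with at most $d$ rows and columns and $\|Z_\nu\|\le a$. Suppose that $\|\sum\mathbb EZ_\nu Z_\nu^T\|\le V$ and $\|\sum\mathbb EZ_\nu^TZ_\nu\|\le V$. Then*
$$\mathbb P\Big(\Big\|\sum Z_\nu\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2V+2at/3}\Big).$$

We work in exact real arithmetic under the following assumptions.

**Assumption A** Each $f_i$ is monotone. For every $\pi$ and every $H$ with $H+H^T\succ0$, an oracle returns a solution of (1.5).

**Assumption B** SVI has a solution with $\sum_i\|A_ix_i^*\|^2+m\|\lambda^*\|^2\le D^2$, where $D$ is known.

Subproblem (1.5) is solvable, for example, if $f_i$ is continuous and either $\mathcal X_i$ is compact or $A_i$ has full column rank. For potential blocks only symmetric $H$ will be used. A *round* is a batch of subproblems whose data depend only on earlier rounds and on random choices.

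**Scaled graphs.** Let the columns of $Q_i$ be an orthonormal basis of the range of $A_i$. To a pair $(s,u)$ we attach
$$z=(v,w)=\tfrac1{\sqrt2}(s+u,\ s-u),\qquad q(z)=\|v\|^2-\|w\|^2=2s^Tu .$$
Let $\Gamma_i\subset\mathbb R^{2d_i}$ consist of the points $z$ with $s=Q_i^TA_ix$ and $A_i^TQ_iu\in F_i(x)$ for some $x$. Monotonicity gives $q(z-z')\ge0$ on $\Gamma_i$. By Assumption A with $H=I$, every $v$ occurs. So $\Gamma_i$ is the graph of a nonexpansive map $T_i:\mathbb R^{d_i}\to\mathbb R^{d_i}$.

For $\mu\in(0,1]$ let $\Gamma_i(\mu)$ be the graph of $(1-\mu)T_i$. Then
$$q(z-z')\ge\tfrac\mu2\|z-z'\|^2,\qquad\forall z,z'\in\Gamma_i(\mu).\tag{2.4}$$

Let $\mathcal L\subset\mathbb R^{2n}$ be the affine set given by $\sum_iQ_is_i=b$ and $u_i=Q_i^T\lambda$ for a common $\lambda$. Its direction space $\mathcal L_0$ has dimension $n$, and $q$ vanishes on $\mathcal L_0$. Assumption B gives a point $z^*=(v^*,w^*)\in\mathcal L\cap\prod_i\Gamma_i$ with $\|z^*\|\le D$. In particular, $\sum_i\|T_i(0)\|^2\le2D^2$.

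A *state* consists of $\mu\in(0,1]$, a point $c=(c_i)\in\mathcal L$, and linear maps $G_i$ of $\mathbb R^{2d_i}$ that preserve $q$. We always put $\sigma=200D\sqrt\mu$. For a matrix or column vector $E$, write
$$\widetilde E=\begin{pmatrix}0&E^T\\E&0\end{pmatrix}.$$
For square $E$, the map $\exp(-\widetilde E)$ preserves $q$.

**Lemma 2.3** *The set $\sigma^{-1}G_i(\Gamma_i(\mu)-c_i)$ is the graph of a nonexpansive map $R_i:\mathbb R^{d_i}\to\mathbb R^{d_i}$. Each value of $R_i$ is computed by one subproblem (1.5). If block $i$ is potential and $G_i$ is a product of maps $\exp(-\widetilde E)$ with symmetric $E$, then $H$ and $\nabla R_i$ are symmetric.*

*Proof* Differences of points of this set have $q\ge0$. It therefore suffices to compute a point with any prescribed first component.

Prescribing that component confines the point of $\Gamma_i(\mu)$ to a known affine subspace of dimension $d_i$, on whose directions $q$ is negative definite. Such a subspace has the form $v=Ww+e$ with $\|W\|<1$. For the underlying point of $\Gamma_i$, the condition reads $v=W'w+e$ with $W'=(1-\mu)W$. Equivalently,
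$$u=u_0-H_0s,\qquad u_0=\sqrt2(I+W')^{-1}e,\qquad H_0=(I+W')^{-1}(I-W').$$
For $s=(I+W')y\ne0$ we have $s^TH_0s=\|y\|^2-\|W'y\|^2>0$. So the point is supplied by (1.5) with $\pi=Q_iu_0$ and $H=Q_iH_0Q_i^T+I-Q_iQ_i^T$.

Under the last hypothesis, $G_i$ acts by $(s,u)\mapsto(Bs,B^{-T}u)$ for an invertible $B$. Then $W=(I-B^TB)(I+B^TB)^{-1}$ is symmetric, and so is $H$. By the classical theorems of Rockafellar and Moreau, a maximal monotone graph is cyclically monotone exactly when its nonexpansive map is a gradient. The gradient property survives multiplication by $1-\mu$. Cyclic monotonicity survives translation, scaling and the action of $G_i$. Hence $R_i$ is a gradient. □

The method controls the quantities
$$r_i=\mathbb ER_i(\xi),\qquad P_i=\mathbb E\nabla R_i(\xi),\qquad X=\operatorname{diag}(\widetilde r_1,\widetilde P_1,\dots,\widetilde r_m,\widetilde P_m).$$
The matrix $X$ is symmetric and has order at most $4n$. A state is *centered* if $\|X\|\le0.01$, that is, if all $\|r_i\|$ and $\|P_i\|$ are at most $0.01$. The method keeps estimates $\hat r_i,\hat P_i$, from which $\hat X$ is formed in the same way.

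**Parameters.** Let $0<\varepsilon\le D$ and $0<\delta\le1/2$. Fix a small absolute constant $c_0$ and then a large one $C_1$. The constants $C$ depend on neither. Put
$$L=\ln\frac{2nD}\varepsilon,\qquad\Lambda=\ln\frac{2nL}\delta,\qquad\kappa=100\ln(16n),$$
$$\eta=\frac{c_0}\kappa,\qquad\theta=\frac{c_0\eta}{\sqrt n},\qquad K=\Big\lceil\frac2\theta\ln\frac{nD}{c_0\varepsilon}\Big\rceil .$$

**Initialization.** Take $\mu=1$, $G_i=I$, and let $c$ be the point of least norm in $\mathcal L$. Compute all $T_i(0)$. Each $R_i$ is now a known constant, so set $\hat r_i=r_i$ and $\hat P_i=P_i=0$. This is update number $0$ of each block. Then perform the next two steps $K$ times.

**Prediction step** (all blocks in parallel). Block $i$ keeps its estimates if the numbers $\rho_i$ in (2.8), summed since its last update, total less than $\eta$. Otherwise it makes its next update, say number $t$.

Let $j$ be the largest power of two dividing $t$. Let $R',\hat r',\hat P'$ be the map and estimates of this block at update $t-j$. The map $R'$ can be evaluated from the stored state.

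*Step 1.* With $N=\lceil C_1\Lambda^6\min(j^2,d_i)\rceil$ independent Gaussian vectors, compute
$$\varphi_\nu=R_i(\xi_\nu)-R'(\xi_\nu),\qquad\hat r_i=\hat r'+\frac1N\sum_\nu\varphi_\nu.\tag{2.5a}$$

*Step 2.* Let $\Pi$ be the orthogonal projector onto the span of the $\varphi_\nu$ if the block is potential, and $\Pi=I$ otherwise. Choose an orthonormal basis $\{a_\nu\}$ of its range. With $h=(C_1d_i\Lambda^2)^{-1}$, let $\bar y_\nu$ be the average of $M=\lceil C_1\Lambda^5\rceil$ copies of
$$y_\nu=h^{-1}\big(R_i(\xi+ha_\nu)-R_i(\xi)\big),$$
all drawn with fresh independent $\xi$. Set
$$\hat P_i=\sum_\nu\bar y_\nu a_\nu^T+\hat P'(I-\Pi).\tag{2.5b}$$
For a potential block, replace $\hat P_i$ by its symmetric part.

**Correction step.** Define $\beta_i$ and $E_i$ by
$$\operatorname{diag}(\widetilde\beta_1,\widetilde E_1,\dots,\widetilde\beta_m,\widetilde E_m)=\sqrt2\,\eta\,\frac{\sinh(\kappa\hat X)}{\|\sinh(\kappa\hat X)\|_F},\tag{2.6}$$
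taking them to be zero if $\hat X=0$. Find $\alpha=(\alpha_i)$ with $(G_i^{-1}(\alpha_i,\beta_i))_i\in\mathcal L_0$. The new state is
$$\mu^+=(1-\theta)\mu,\qquad c_i^+=c_i+\sigma^+G_i^{-1}(\alpha_i,\beta_i),\qquad G_i^+=\exp(-\widetilde E_i)G_i.\tag{2.7}$$
Record the numbers
$$\rho_i=\|\alpha_i\|+\|\beta_i\|+\|E_i\|_F+\tau_i,\qquad\tau_i=\theta\Big(\sqrt{d_i}+\frac{\|c_i\|+\|T_i(0)\|}D\Big).\tag{2.8}$$

**Output.** Write the final center as $c_i=(v_i,w_i)$. Evaluate each $T_i(v_i)$ by one subproblem with $H=I$, and return its solution $x_i$. The multipliers are given in the proof of Theorem 4.1.

The correction step is well defined. Odd functions preserve the block pattern of $\hat X$, and $E_i$ is symmetric whenever $\hat P_i$ is. The image of $\mathcal L_0$ under $\operatorname{diag}(G_i)$ has dimension $n$, and $q$ vanishes on it. Its projection onto the second component is therefore bijective. So $\alpha$ exists, is unique, and satisfies $\|\alpha\|=\|\beta\|$. Apart from the subproblems, the method uses only Gaussian sampling and matrix computations of polynomial size.

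## 3 Basic results

We first show that a centered state is an approximate solution with controlled scaling.

**Lemma 3.1** *In a centered state, $\|G_i\|=\|G_i^{-1}\|\le3/\sqrt\mu$, $\|c\|\le C\sqrt nD$, and*
$$q(y-c_i)\ge\tfrac\mu8\|y-c_i\|^2-10\sigma^2d_i,\qquad\forall y\in\Gamma_i(\mu).\tag{3.1}$$

*Proof* We omit the block index until the last paragraph. By (2.4),
$$\|G^{-1}(a,\ R(\xi+a)-R(\xi))\|\le\sqrt{2/\mu}\,\|a\|.$$
Differentiating and averaging gives $\|G^{-1}(a,Pa)\|\le\sqrt{2/\mu}\,\|a\|$.

Let $J=\operatorname{diag}(I,-I)$. Since $G$ preserves $q$, we have $G^{-1}=JG^TJ$, so $g:=\|G^{-1}\|=\|G\|$. The same identity shows that the four blocks of $G^{-1}$ satisfy
$$\|G_{12}\|^2=\|G_{21}\|^2=\|G_{11}\|^2-1=\|G_{22}\|^2-1.$$
Therefore $g\le2\|G_{11}\|\le2(\sqrt{2/\mu}+0.01g)$, and $g\le3/\sqrt\mu$.

Next write $\sigma^{-1}G(y-c)=(a,w)$, so that $w=R(a)$. Put $\hat z=(\xi,R(\xi))$. Then $\mathbb E\|\hat z\|^2\le3d$ and $\|w\|\le\|a\|+\|R(0)\|\le\|a\|+2\sqrt d$. The random variable
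$$Y=q((a,w)-\hat z)=q(a,w)-2a^T\xi+2w^TR(\xi)+q(\hat z)$$
is nonnegative. We have $\mathbb E|a^T\xi|\ge0.79\|a\|$, and (2.1) gives $\mathbb E|w^T(R-r)|\le0.71\|w\|$. Hence
$$\mathbb EY\ge\tfrac12\mathbb E|Y-\mathbb EY|\ge0.79\|a\|-0.71\|w\|-3d\ge0.08\|w\|-5d.$$
It follows that
$$q(a,w)\ge\mathbb EY-0.02\|w\|-d\ge\tfrac12\mathbb EY-3d.$$
By (2.4) and the bound on $g$,
$$\sigma^2\mathbb EY\ge\tfrac\mu2\mathbb E\|y-c-\sigma G^{-1}\hat z\|^2\ge\tfrac\mu4\|y-c\|^2-14\sigma^2d.$$
Since $q(y-c)=\sigma^2q(a,w)$, this proves (3.1).

Finally, sum (3.1) over the blocks at $y^*=z^*-(0,\mu w^*)$. As $q(z^*-c)=0$, we have $q(y^*-c)\le2\mu D\|y^*-c\|+\mu^2D^2$. Dividing by $\mu$ gives
$$\tfrac18\|y^*-c\|^2\le2D\|y^*-c\|+CnD^2,$$
and so $\|c\|\le C\sqrt nD$. □

The next lemma shows that the correction pushes $(r,P)$ in the intended direction.

**Lemma 3.2** *If the current state is centered, then*
$$\sum_i\rho_i^2\le9\eta^2,\qquad\|R_i^+-R_i\|_\psi\le C\rho_i.\tag{3.2}$$
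*If also $\hat X\ne0$, then*
$$\sum_i\big\{\beta_i^T(r_i^+-r_i)+\langle E_i,P_i^+-P_i\rangle\big\}\le-\eta^2/25.\tag{3.3}$$

*Proof* Lemma 3.1 gives $(\sum\tau_i^2)^{1/2}\le C\theta\sqrt n=Cc_0\eta$. If $\hat X\ne0$, then (2.6) gives $\sum(\|\beta_i\|^2+\|E_i\|_F^2)=\eta^2$. Together with $\|\alpha\|=\|\beta\|$, these facts prove the first part of (3.2).

Fix a block and omit its index. Let $\hat z=(\xi,R(\xi))$, and write $c+\sigma G^{-1}\hat z=(v,(1-\mu)T(v))$. The point $(v,(1-\mu^+)T(v))\in\Gamma(\mu^+)$ has the new scaled coordinates
$$\hat z^+=\exp(-\widetilde E)\Big(\frac\sigma{\sigma^+}\hat z+\frac{\theta\mu}{\sigma^+}G(0,T(v))-(\alpha,\beta)\Big).$$
By (2.1), $\|\hat z\|_\psi\le C\sqrt d$ and $\|\widetilde E\hat z\|_\psi\le C\|E\|_F$. By Lemma 3.1,
$$\|T(v)\|\le\|T(0)\|+\|c\|+3\sigma\mu^{-1/2}\|\hat z\|,$$
so the middle term in the bracket has $\psi$-norm at most $C\tau$. Expanding the exponential, with $\|E\|\le\eta$, we get
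$$\hat z^+=\big(\xi-\alpha-E^TR(\xi),\ R(\xi)-\beta-E\xi\big)+e,\qquad\|e\|_\psi\le C(\tau+\eta\rho).$$
This point lies on the graph of the nonexpansive map $R^+$. Hence
$$R^+(\xi)-R(\xi)=-\beta-E\xi+\zeta+e',\qquad\|e'\|\le2\|e\|,\tag{3.4}$$
where
$$\zeta=R^+(\xi)-R^+(\xi-\alpha-E^TR(\xi)),\qquad\|\zeta\|\le\|\alpha+E^TR(\xi)\|.$$
With (2.1), this proves the second part of (3.2).

Now stack the blocks. Put $B=\|\alpha\|=\|\beta\|$ and $\Phi=\|E\|_F$, so that $B^2+\Phi^2=\eta^2$. The left side of (3.3) equals $\mathbb E(\beta+E\xi)^T(R^+-R)$. By (3.4) it is at most
$$-\eta^2+I_0+Cc_0\eta^2,\qquad I_0=\mathbb E(\beta+E\xi)^T\zeta.$$
It suffices to prove $I_0\le0.95\eta^2$. By (2.1), $\mathbb E\|E^TR\|^2\le0.501\Phi^2$.

If $\Phi\ge\eta/2$, then
$$\mathbb E\|\zeta\|^2\le B^2+0.02B\Phi+0.501\Phi^2\le0.89\eta^2,$$
and the Cauchy-Schwarz inequality gives the claim.

If $\Phi\le\eta/2$, write $\zeta=\zeta_1+\zeta_2$ with $\zeta_1=R^+(\xi)-R^+(\xi-\alpha)$. Then $\|\zeta_1\|\le B$ and $(\mathbb E\|\zeta_2\|^2)^{1/2}\le0.71\Phi$. By (2.3) and (3.2), $\|P^+\|\le0.01+C\eta$. So (2.2) gives $\|\mathbb E\zeta_1\|\le(\|P^+\|+B)B\le0.02B$. Since $B\Phi\le\sqrt3\eta^2/4$ in this case,
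$$I_0\le0.02B^2+1.71B\Phi+0.71\Phi^2\le0.95\eta^2.\qquad\square$$

We turn to the prediction step, where the saving in work occurs.

**Lemma 3.3** *Suppose that all states so far are centered and that block $i$ makes an update. Let $r',P'$ be the true quantities at the reference update, and put $\gamma=\eta/\log_2(2K)$. Conditionally on the past, with probability at least $1-\delta/(nK)$,*
$$\|\hat r_i-r_i\|\le\|\hat r'-r'\|+\gamma,\qquad\|\hat P_i-P_i\|\le\|\hat P'-P'\|+\gamma.$$

*Proof* Omit the index $i$. Put $\gamma_0=\gamma/4$, $s=\min(j^2,d)$ and $\varphi=R-R'$. With constants independent of $C_1$, we have $1/\gamma_0=O(\Lambda^2)$ and $\ln(nK/\delta)=O(\Lambda)$. We use four events. For large $C_1$, each fails with probability at most $\delta/(4nK)$.

*Truncation.* Between consecutive updates the numbers $\rho$ total at most $4\eta$. So (3.2) gives $\|\varphi\|_\psi\le Cj\eta$. Centeredness and (2.1) give $\|\varphi\|_\psi\le C\sqrt d$. Hence $\|\varphi\|_\psi^2\le Cs$.

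Let $\bar\varphi=\varphi$ when $\|\varphi\|^2\le U:=\sqrt{C_1}\,s\Lambda$, and $\bar\varphi=0$ otherwise. For large $C_1$ we have $\mathbb E\|\varphi-\bar\varphi\|^2\le\gamma_0^2$. The first event is that truncation alters none of the $N$ samples.

*The mean.* Apply Lemma 2.2 to the vectors $(\bar\varphi_\nu-\mathbb E\bar\varphi)/N$, with $a=2\sqrt U/N$ and $V=U/N\le C_1^{-1/2}\Lambda^{-5}$. The second event is that their sum has norm at most $\gamma_0$. The average in (2.5a) is then within $2\gamma_0$ of $\mathbb E\varphi=r-r'$. This proves the first inequality.

*The span of the samples.* Let $\Sigma=\mathbb E\bar\varphi\bar\varphi^T$ and $\Sigma_0=\Sigma+\gamma_0^2I$. Apply Lemma 2.2 to
$$Z_\nu=N^{-1}\Sigma_0^{-1/2}(\bar\varphi_\nu\bar\varphi_\nu^T-\Sigma)\Sigma_0^{-1/2},\qquad a=V=\frac U{\gamma_0^2N}=O\Big(\frac1{\sqrt{C_1}\,\Lambda}\Big).$$
The third event is $\|\sum Z_\nu\|\le1/2$. On it, every unit vector $e$ orthogonal to all samples satisfies $e^T\Sigma e\le\frac12e^T\Sigma_0e$, that is, $e^T\Sigma e\le\gamma_0^2$. By (2.3),
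$$\|e^T(P-P')\|^2\le\mathbb E(e^T\varphi)^2\le2\gamma_0^2.$$
For a potential block, $P-P'$ is symmetric by Lemma 2.3. Therefore
$$\|(P-P')(I-\Pi)\|\le\sqrt2\gamma_0.\tag{3.5}$$
For other blocks (3.5) holds because $\Pi=I$.

*The finite differences.* Almost surely $y_\nu=h^{-1}\int_0^h\nabla R(\xi+ta_\nu)a_\nu\,dt$, and $\|y_\nu\|\le1$. By (2.2) and Jensen's inequality,
$$\|\mathbb Ey_\nu-Pa_\nu\|\le h,\qquad\sum_\nu\mathbb Ey_\nu y_\nu^T\preceq\mathbb E[\nabla R\,\Pi\,\nabla R^T]+dhI\preceq2I.$$
Also $\sum_\nu\mathbb E\|y_\nu\|^2a_\nu a_\nu^T\preceq I$. So Lemma 2.2 applies, with $a=V=2/M$, to the centered summands of $\sum_\nu\bar y_\nu a_\nu^T$. The fourth event is that their sum has norm at most $\gamma_0$. Since $h\sqrt d\le\gamma_0$, we then have
$$\Big\|\sum_\nu\bar y_\nu a_\nu^T-P\Pi\Big\|\le2\gamma_0.\tag{3.6}$$

Before symmetrization,
$$\hat P-P=\Big(\sum_\nu\bar y_\nu a_\nu^T-P\Pi\Big)+(\hat P'-P')(I-\Pi)-(P-P')(I-\Pi).$$
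Now use (3.5) and (3.6). Symmetrization does not increase the error when $P$ is symmetric. □

**Theorem 3.1** *Under Assumptions A and B, with probability at least $1-\delta$ all states of the method are centered.*

*Proof* There are at most $nK$ random updates. Outside an event of probability at most $\delta$, Lemma 3.3 holds at every update made while all states so far are centered. We work outside this event and prove by induction that
$$\Psi:=\operatorname{tr}e^{\kappa X}\le16n.$$
The spectrum of $X$ is symmetric about zero, so this bound implies $\|X\|\le\ln(16n)/\kappa=0.01$.

Initially $P_i=0$ and $\sum\|r_i\|^2\le200^{-2}$. Hence $\Psi\le4n+2(\cosh(\kappa/200)-1)\le8n$.

Assume the bound up to the current state. Passing from update $t$ to update $t-j$ deletes one nonzero binary digit of $t$. So each chain of references reaches update $0$ within $\log_2(2K)$ steps, and the error at any update is at most $\eta$. By (2.3) and (3.2), the true quantities of a block have changed by at most $C\eta$ since its last update. Thus, with $\Delta=X^+-X$,
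$$\|\hat X-X\|\le C\eta,\qquad\|\Delta\|_F\le C\eta.\tag{3.7}$$

Put $S=\sinh(\kappa X)$, $\hat S=\sinh(\kappa\hat X)$ and $\chi=\|e^{\kappa X}\|_F=\|e^{-\kappa X}\|_F$. For symmetric $Y,Z$ we have
$$e^Y-e^Z=\int_0^1e^{tY}(Y-Z)e^{(1-t)Z}\,dt.$$
Hölder's inequality for Schatten norms then gives $\|e^Y-e^Z\|_F\le\|Y-Z\|e^{\|Y-Z\|}\|e^Z\|_F$. So (3.7) yields $\|\hat S-S\|_F\le Cc_0\chi$. By (2.6) and (3.3),
$$\langle\hat S,\Delta\rangle\le-\tfrac\eta{20}\|\hat S\|_F.$$

The block pattern gives $\langle\cosh(\kappa X),\Delta\rangle=0$. By the Golden-Thompson inequality $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$ and the bound $e^{\kappa\Delta}\preceq I+\kappa\Delta+\kappa^2\Delta^2$,
$$\Psi^+\le\Psi+\kappa\langle S,\Delta\rangle+\kappa^2\chi\|\Delta\|_F^2\le\Psi-\kappa\eta\Big(\frac{\|S\|_F}{20}-Cc_0\chi\Big).$$

If $\Psi\ge8n$, then $\chi^2\ge\Psi^2/(4n)\ge16n$. Since $\chi^2=\operatorname{tr}\cosh(2\kappa X)\le2\|S\|_F^2+4n$, we get $\|S\|_F\ge\chi/2$, and so $\Psi^+\le\Psi$. If $\Psi<8n$, then $\Psi^+\le e^{\kappa\|\Delta\|}\Psi\le16n$. □

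## 4 Convergence of the proposed method

Put $\omega_i=d_i$ if block $i$ is potential, $\omega_i=d_i^2$ otherwise, and $\omega=\sum_i\omega_i$.

**Lemma 4.1** *If all states are centered, the method solves $O(K\sqrt\omega\,\Lambda^{11})$ subproblems.*

*Proof* Let $t_i$ be the number of updates of block $i$ after initialization. Then $\eta t_i$ is at most the sum of $\rho_i$ over all iterations. By Minkowski's inequality and (3.2),
$$\Big(\sum_it_i^2\Big)^{1/2}\le3K.\tag{4.1}$$

An update uses $2N+2M\operatorname{rank}\Pi$ subproblems. For a potential block this is $O(\Lambda^{11}\min(j^2,d_i))$. Each power of two $j$ occurs at most $t_i/j$ times, and
$$\sum_{j=1,2,4,\dots}\frac{t_i}j\min(j^2,d_i)\le4t_i\sqrt{d_i}.$$
For any other block, an update uses $O(\Lambda^6d_i)$ subproblems.

In both cases the updates of block $i$ cost $O(\Lambda^{11}t_i\sqrt{\omega_i})$. Sum over $i$, using (4.1) and the Cauchy-Schwarz inequality. Initialization and output add $2m\le2n=O(K\sqrt\omega)$ subproblems. □

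**Theorem 4.1** *Let Assumptions A and B hold, and let $0<\varepsilon\le D$ and $0<\delta\le1/2$. Put $L=\ln(2nD/\varepsilon)$ and $\Lambda=\ln(2nL/\delta)$. With probability at least $1-\delta$, the method returns an $\varepsilon$-solution using*
$$O\big(\sqrt n\,\ln(2n)\,L\big)\ \text{rounds}\qquad\text{and}\qquad O\big(\sqrt{n\omega}\,L\Lambda^{12}\big)\ \text{subproblems}.$$
*In particular, if every block is potential or has rank $O(1)$, then $\omega=O(n)$. In that case, with at most $p$ subproblems per round, the number of rounds is*
$$O\Big(\Big(\frac np\,\Lambda^{12}+\sqrt n\,\ln(2n)\Big)L\Big).\tag{4.2}$$

*Proof* By Theorem 3.1 we may assume that all states are centered. Each prediction step takes two rounds, so there are at most $2K+2=O(\sqrt n\ln(2n)L)$ rounds. Lemma 4.1 bounds the number of subproblems. A round with $W$ subproblems can be split into $\lceil W/p\rceil$ rounds, which gives (4.2).

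It remains to verify (1.4). Let $z_i=(v_i,T_i(v_i))\in\Gamma_i$ be the points computed at the end. Inequality (3.1) at $y=(v_i,(1-\mu)T_i(v_i))$ gives
$$\|(1-\mu)T_i(v_i)-w_i\|^2\le10\sigma^2d_i.$$
Also $\|T_i(v_i)\|\le\|T_i(0)\|+\|c_i\|$, and the final $\mu$ is at most $(c_0\varepsilon/(nD))^2$. By Lemma 3.1,
$$\|z-c\|\le CD\sqrt{n\mu}\le\varepsilon/\sqrt n.$$

Let $(s_i,u_i)$ be the pair attached to $z_i$. Since $c\in\mathcal L$, the pair attached to $c_i$ has the form $(\bar s_i,Q_i^T\lambda)$ with $\sum Q_i\bar s_i=b$. Put
$$\lambda_i=\lambda+Q_i(u_i-Q_i^T\lambda).$$
Then $A_i^T\lambda_i=A_i^TQ_iu_i\in F_i(x_i)$ and $\sum\|\lambda_i-\lambda\|^2\le\|z-c\|^2\le\varepsilon^2$. Finally,
$$\Big\|\sum_iA_ix_i-b\Big\|=\Big\|\sum_iQ_i(s_i-\bar s_i)\Big\|\le\sqrt m\,\|z-c\|\le\varepsilon.\qquad\square$$

## 5 Lower bounds

In the worst case over block structures, no method can avoid the term $n/p$ in (4.2). Take $m=n$ scalar blocks with $F_i(x_i)=x_i-t_i$ and the constraint $\sum x_i=0$, where the $t_i$ are independent random signs. Assumption B holds with $D=\sqrt n$. An output satisfying (1.4) determines every $t_i$. So a method that solves fewer than $n$ subproblems succeeds with probability at most $1/2$.

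For two large blocks we prove a matching bound for a restricted class. Call a method a *span method* if each of its penalty matrices has the form $hI+H'$ with $h>0$, where the rows and columns of $H'$ lie in the span of $b$ and the earlier vectors $\pi$ and $A_ix_i$.

This covers scalar self-adaptive penalties and quasi-Newton updates. Any method, including ours, becomes a span method after $l$ preliminary subproblems whose vectors $\pi$ span $\mathbb R^l$.

**Theorem 5.1** *Let $l$ be a sufficiently large multiple of $4$. Consider problems with two potential blocks and $A_1=-A_2=I_l$ that satisfy Assumptions A and B with $D=5l$. A randomized span method that finds a $1/(50l)$-solution of each such problem with probability at least $2/3$ needs $\Omega(l)$ subproblems in the worst case.*

*Proof* Let $N=l/2$, let $O$ be Haar distributed on $SO(N)$, and fix a unit vector $e$. Take
$$f_1=f_2=0,\quad\mathcal X_1=\{(v,Ov)\},\quad\mathcal X_2=\{(v,v)\},\quad b=(e,0).$$
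The solution is given by $(I-O)v^*=e$ and $\lambda^*=0$.

The eigenangles of $O$ in $[0,\pi]$ have intensity $\pi^{-1}(1+2\sum_{j=1}^{N/2-1}\cos^2jt)\le N/\pi$ [20, Chapter 3]. So, with probability at least $0.9$, none is below $1/(4N)$, and then $\|(I-O)^{-1}\|\le5N$. On this event Assumption B holds. Moreover, a $1/(50l)$-solution $x_1=(\hat v,O\hat v)$ then satisfies $\|\hat v-v^*\|<1/4$. The method therefore produces such a $\hat v$ with probability at least $0.6$.

*Reduction to matrix-vector products.* Projecting a vector onto $\mathcal X_1$ takes one product with $O$ and one with $O^T$. Apply this projection to $b$, to every $\pi$ and to every answer. These vectors and their projections span a subspace $\mathcal V$ that is invariant under the projection.

The next penalty matrix also preserves $\mathcal V$. Hence the unique solution of the next subproblem for block 1 lies in $\mathcal V\cap\mathcal X_1$, and it is determined by the products already made. Block 2 needs no products. We also append the product $O\hat v$. A method with $k$ subproblems is thus simulated by $k'\le4k+3$ products. Suppose $k'\le N/2$.

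*Elimination.* Let $Z$ be the orthogonal complement of the subspace on which $O$ is known. We maintain a known isometry $S:OZ\to Z$ and a known vector $\Theta\in Z$ such that
$$(I-SO)\Pi_Zv^*=\Theta.\tag{5.1}$$
Initially $S=I$ and $\Theta=e$.

An informative product reveals a unit vector $a\in Z$ together with $u=SOa$. By Haar invariance, one of $a,u$ is determined by the past and the other is uniform on the unit sphere of $Z$. Apply to (5.1) the oblique projection
$$\mathcal Py=y-\frac{a^Ty}{1-a^Tu}(a-u).$$
It annihilates $a-u$ and fixes $a^\perp$. On $u^\perp$ it agrees with the reflection that exchanges $a$ and $u$. So (5.1) continues to hold with $Z\cap a^\perp$, $\mathcal PS$ and $\mathcal P\Theta$ in place of $Z$, $S$ and $\Theta$. Direct expansion gives
$$\|\mathcal P\Theta\|^2=\|\Theta\|^2+\frac{2(a^T\Theta)(u^T\Theta)}{1-a^Tu}=:\|\Theta\|^2(1+Y).$$

A coordinate of a uniform unit vector in $Z$ has mean zero and fourth moment at most $C/N^2$. Also $\mathbb E(1-a^Tu)^{-4}\le C$ for large $N$. Write $(1-a^Tu)^{-1}=1+a^Tu/(1-a^Tu)$ and apply Hölder's inequality. Conditionally on the past, this gives $|\mathbb EY|\le C/N$ and $\mathbb EY^2\le C/N$. At the end, therefore,
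$$\mathbb E(\|\Theta\|^2-1)^2\le(1+C/N)^{k'}-2(1-C/N)^{k'}+1.$$

If $k'/N$ is below a small absolute constant, Chebyshev's inequality gives $\|\Theta\|\ge1/2$ with probability at least $0.9$. Since $\Pi_Z\hat v=0$, equation (5.1) then yields
$$\|\hat v-v^*\|\ge\|\Pi_Zv^*\|\ge1/4.$$
This contradicts the success probability $0.6$. □

## 6 Conclusions

For solvable separable convex programs with a known solution bound and exactly solvable subproblems, the proposed method needs $\tilde O(n/p+\sqrt n)$ rounds on $p$ processors. The bound involves no condition number and holds for blocks of any size. The speedup is linear, up to logarithms, for $p\le\sqrt n$.

The result has limits. For two large blocks that are not potential, we obtain $\tilde O(\sqrt l)$ rounds but only the bound $\tilde O(l^{3/2})$ on the work, because (3.5) uses symmetry. Theorem 5.1 is restricted to span methods, and we do not prove that the term $\sqrt n$ is necessary. The constants and logarithmic factors are large, and no numerical experiments were carried out.
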